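# A Three-Inequality Convergence Proof for the Sparsity Preserving Stochastic Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main theorem of Lin, Chen and Peña on their sparsity preserving stochastic gradient method. After a rescaling about the current iterate, both momentum updates of the method become convex combinations. Each of the three vector updates then yields one inequality, and the sum of the three is the required recursion. The proof uses no estimate sequence, subgradient or gradient mapping. It gives the pathwise bound and the bound in expectation with the original constants, for convex and strongly convex objectives, under a step size condition weaker by a factor of two. As a by-product, we bound the variance of the error without assuming bounded iterates.

## 1 Introduction

Sparse regression and many other estimation tasks lead to a *convex composite optimization problem*

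$$\min_{x\in\mathbf X}\ \phi(x)\equiv f(x)+h(x). \tag{1}$$

We take $\mathbf X\subseteq\mathbb R^n$ convex, $h$ convex and finite on $\mathbf X$, and $f$ differentiable with

$$\frac{\mu}{2}\|x-y\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\frac L2\|x-y\|^2,\qquad\forall x,y\in\mathbb R^n, \tag{2}$$

where $0\le\mu\le L$. The norm is Euclidean, and $x^*$ denotes an optimal solution of (1).

Lin, Chen and Peña [12] introduced Algorithm SSG, a version of Nesterov's accelerated method [14] that works with noisy gradients. Its output is the solution of a proximal subproblem, so it keeps the sparsity induced by $h$. Their main theorem [12, Theorem 1] bounds the error of this output along every sample path and in expectation. The proof constructs a *stochastic estimate sequence*. It takes five lemmas and a proposition, and it tracks five auxiliary sequences $V_k,V_k^*,\epsilon_k,\delta_k,B_k$. Kulunchakov and Mairal [9] later developed stochastic estimate sequences for a wider class of methods.

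The usual alternative is a *potential function*, which adds a squared distance to the objective gap; see [1, 3, 4], and Hu et al. [7] for a stochastic method close to SSG. The standard form of this argument starts from the optimality condition of the subproblem and derives a lower bound on $\phi$ involving a subgradient or the gradient mapping. It applies that bound at two points, expands the squared distance, and matches the resulting inner products.

The shortest arguments we know, and the closest to ours, instead compare the solution of the subproblem with a single point between $x_k$ and $x^*$. This is done by Tseng [15] and by Chambolle and Pock [2, Appendix B] for exact gradients, and by Kulunchakov and Mairal [8] for stochastic ones. These proofs rely on the similar-triangles relation $x_{k+1}=(1-\alpha_k)x_k+\alpha_kv_{k+1}$ between the iterates and the momentum point. In the notation of Section 2, this relation corresponds to $L_k\alpha_k^2=\gamma_{k+1}$. It fails for SSG, whose parameters in [12] are arbitrary subject to $2L_k\alpha_k^2\le\gamma_{k+1}$.

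In this paper, we observe that the relation is not needed. The point $v_{k+1}$ always lies on the segment between two points whose distances to $x^*$ already appear in the one-point comparison. Convexity of the squared distance therefore replaces all the algebra of the momentum updates.

The other ingredients are borrowed. The potential is the standard one, and the comparison point and rescaling are those of [15]. The weighted mean $w$ below appears in Ghadimi and Lan [5], and convexity of the squared norm is applied to such a mean there and in [11]. The noise is absorbed by excess curvature, as in [7, 10, 12]. Our contribution is inequality (B) below and the resulting three-inequality proof of the full theorem.

We use the same noise model as [12].

**Definition 1.** *A measurable function $G(x,\xi)$ of a point $x$ and a random variable $\xi$ is a stochastic gradient of $f$ with noise level $\sigma$ if*

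$$\mathbb E\,G(x,\xi)=\nabla f(x),\qquad \mathbb E\|G(x,\xi)-\nabla f(x)\|^2\le\sigma^2,\qquad\forall x\in\mathbb R^n. \tag{3}$$

Section 2 analyzes one iteration and states the algorithm. Section 3 deduces the main theorem and the convergence rates. Section 4, which the main theorem does not need, treats the variance.

## 2 Stochastic gradient algorithm

We first study a single iteration, with no randomness. Let $x_k\in\mathbf X$, $v_k\in\mathbb R^n$, $\gamma_k>0$, $L_k>L$ and $\alpha_k\in(0,1)$. Given an arbitrary vector $G_k$, which stands in for $\nabla f(y_k)$, set

$$\gamma_{k+1}=(1-\alpha_k)\gamma_k+\alpha_k\mu, \tag{4}$$

$$y_k=\frac{\alpha_k\gamma_kv_k+\gamma_{k+1}x_k}{\gamma_k+\alpha_k\mu}, \tag{5}$$

$$x_{k+1}=\arg\min_{x\in\mathbf X}\Big\{M_k(x):=f(y_k)+\langle G_k,x-y_k\rangle+\frac{L_k}{2}\|x-y_k\|^2+h(x)\Big\}, \tag{6}$$

$$v_{k+1}=\frac{(1-\alpha_k)\gamma_kv_k+\alpha_k\mu y_k+\alpha_kL_k(x_{k+1}-y_k)}{\gamma_{k+1}}. \tag{7}$$

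As in [12], the minimum in (6) is understood to be attained. All we need to know about the minimizer is the following textbook fact, whose short proof is in the Appendix.

**Lemma 1.** *For every $z\in\mathbf X$, we have $M_k(x_{k+1})+\frac{L_k}{2}\|z-x_{k+1}\|^2\le M_k(z)$.*

To measure progress, define

$$q(x)=\tfrac12\|x-x^*\|^2,\qquad P_k=\phi(x_k)-\phi(x^*)+\gamma_k\,q(v_k)\ \ge 0,$$

and write

$$\Delta_k=G_k-\nabla f(y_k),\qquad d_k=\alpha_kx^*+(1-\alpha_k)x_k-y_k .$$

The next proposition shows that the potential $P_k$ contracts, up to the effect of the gradient error.

**Proposition 1.** *If $L_k\alpha_k^2\le\gamma_{k+1}$, then*

$$P_{k+1}\le(1-\alpha_k)P_k+\frac{\|\Delta_k\|^2}{2(L_k-L)}+\langle\Delta_k,d_k\rangle. \tag{8}$$

*Proof.* Write $\alpha=\alpha_k$, $m=L_k\alpha^2$ and $r=\frac{\|\Delta_k\|^2}{2(L_k-L)}$. Define $z\in\mathbf X$ and $w,u\in\mathbb R^n$ by

$$z=(1-\alpha)x_k+\alpha x^*,\qquad y_k=(1-\alpha)x_k+\alpha w,\qquad x_{k+1}=(1-\alpha)x_k+\alpha u. \tag{9}$$

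*The update of $y_k$.* Since $\gamma_k+\alpha\mu=\gamma_{k+1}+\alpha\gamma_k$, equation (5) says $\gamma_{k+1}(y_k-x_k)=\alpha\gamma_k(v_k-y_k)$. Multiplying by $(1-\alpha)/\alpha$ and using (9) gives $\gamma_{k+1}(w-y_k)=(1-\alpha)\gamma_k(v_k-y_k)$. By (4), this means

$$\gamma_{k+1}w=(1-\alpha)\gamma_kv_k+\alpha\mu y_k. \tag{10}$$

Thus $w$ is a convex combination of $v_k$ and $y_k$. As $q$ is convex,

$$\gamma_{k+1}\,q(w)\le(1-\alpha)\gamma_k\,q(v_k)+\alpha\mu\,q(y_k). \tag{A}$$

*The update of $v_{k+1}$.* By (9) and (10), equation (7) reads $\gamma_{k+1}v_{k+1}=\gamma_{k+1}w+m(u-w)$. Since $0<m\le\gamma_{k+1}$, the point $v_{k+1}$ is a convex combination of $w$ and $u$, and

$$\gamma_{k+1}\,q(v_{k+1})\le(\gamma_{k+1}-m)\,q(w)+m\,q(u). \tag{B}$$

*The update of $x_{k+1}$.* The upper bound in (2) gives, for all $x\in\mathbf X$,

$$M_k(x)-\phi(x)\ge\langle\Delta_k,x-y_k\rangle+\frac{L_k-L}{2}\|x-y_k\|^2\ge-r.$$

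The lower bound in (2) shows that the convex function $\ell(x)=f(y_k)+\langle\nabla f(y_k),x-y_k\rangle+h(x)$ satisfies $\ell(x_k)\le\phi(x_k)$ and $\ell(x^*)\le\phi(x^*)-\mu\,q(y_k)$. By (9), we have $\frac{L_k}{2}\|z-x_{k+1}\|^2=m\,q(u)$ and $\frac{L_k}{2}\|z-y_k\|^2=m\,q(w)$. Hence Lemma 1 yields

$$\begin{aligned}\phi(x_{k+1})-r+m\,q(u)&\le M_k(z)=\ell(z)+\langle\Delta_k,d_k\rangle+m\,q(w)\\&\le(1-\alpha)\phi(x_k)+\alpha\phi(x^*)-\alpha\mu\,q(y_k)+\langle\Delta_k,d_k\rangle+m\,q(w).\end{aligned} \tag{C}$$

Add (A), (B) and (C). The terms in $q(w)$, $q(u)$ and $q(y_k)$ cancel, and subtracting $\phi(x^*)$ from both sides gives (8). □

Inequality (B) also explains the step size condition: it keeps $v_{k+1}$ from overshooting $u$. The similar-triangles methods take $v_{k+1}=u$, while the parameters of [12] move at most halfway from $w$ to $u$.

The method of Lin, Chen and Peña repeats this iteration with a fresh stochastic gradient each time.

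---

**Algorithm 1** (SSG [12])

**Input:** $N$, $L$, $\mu$, and deterministic parameters $\gamma_0>0$, $L_k>L$, $\alpha_k\in(0,1)$ such that $L_k\alpha_k^2\le\gamma_{k+1}$, where $\gamma_{k+1}$ is given by (4).

**Initialization:** Choose $x_0=v_0\in\mathbf X$.

**Iterate** for $k=0,1,\dots,N$:

1. Compute $y_k$ by (5).
2. Draw a copy $\xi_k$ of $\xi$, independent of the earlier ones, and set $G_k=G(y_k,\xi_k)$.
3. Compute $x_{k+1}$ by (6) and $v_{k+1}$ by (7).

**Output:** $x_{N+1}$.

---

The condition in [12] is $2L_k\alpha_k^2\le\gamma_{k+1}$, so every parameter choice allowed there is allowed here.

## 3 Convergence of the expected error

Let $\mathbb E_k$ denote expectation over $\xi_k$ with $\xi_0,\dots,\xi_{k-1}$ held fixed. These earlier samples determine $P_k$, $y_k$ and $d_k$. So (3) and independence give

$$\mathbb E_k\langle\Delta_k,d_k\rangle=0,\qquad\mathbb E_k\|\Delta_k\|^2\le\sigma^2. \tag{11}$$

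We can now prove the main theorem of [12].

**Theorem 1.** *Let $\lambda_k=\prod_{i=0}^{k-1}(1-\alpha_i)$, with $\lambda_0=1$. The iterates of Algorithm 1 satisfy, on every sample path,*

$$\begin{aligned}\phi(x_k)-\phi(x^*)\le{}&\lambda_k\Big[\phi(x_0)-\phi(x^*)+\frac{\gamma_0}{2}\|x_0-x^*\|^2\Big]+\lambda_k\sum_{i=0}^{k-1}\frac{\|\Delta_i\|^2}{2(L_i-L)\lambda_{i+1}}\\&+\lambda_k\sum_{i=0}^{k-1}\frac{\langle\Delta_i,\alpha_ix^*+(1-\alpha_i)x_i-y_i\rangle}{\lambda_{i+1}}.\end{aligned} \tag{12}$$

*Moreover,*

$$\mathbb E\big(\phi(x_k)-\phi(x^*)\big)\le R_k:=\lambda_k\Big[\phi(x_0)-\phi(x^*)+\frac{\gamma_0}{2}\|x_0-x^*\|^2\Big]+\lambda_k\sum_{i=0}^{k-1}\frac{\sigma^2}{2(L_i-L)\lambda_{i+1}}. \tag{13}$$

*Both bounds also hold with the larger quantity $P_k$ in place of $\phi(x_k)-\phi(x^*)$.*

*Proof.* Dividing (8) at step $i$ by $\lambda_{i+1}=(1-\alpha_i)\lambda_i$ gives

$$\frac{P_{i+1}}{\lambda_{i+1}}\le\frac{P_i}{\lambda_i}+\frac{\|\Delta_i\|^2}{2(L_i-L)\lambda_{i+1}}+\frac{\langle\Delta_i,d_i\rangle}{\lambda_{i+1}}. \tag{14}$$

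Summing over $i<k$ proves (12), since the bracket there equals $P_0$.

For (13), put $b_i=\frac{\sigma^2}{2(L_i-L)\lambda_{i+1}}$. By (11) and (14), $\mathbb E_iP_{i+1}/\lambda_{i+1}\le P_i/\lambda_i+b_i$. Both sides are nonnegative, so we may take full expectations. Induction then gives $\mathbb EP_k/\lambda_k\le P_0+\sum_{i<k}b_i$. □

The product defining $\lambda_k$ is printed in [12, (17)] as starting from $i=1$, although the proofs there start it from $i=0$. The printed version follows as well, since that convention only enlarges the coefficient of $P_0$ and leaves each ratio $\lambda_k/\lambda_{i+1}$ unchanged.

We next recover the two rates of [12], using the parameters chosen there. In both cases $\alpha_k=\frac{2}{k+3}$, so that

$$\lambda_{k+1}=\frac{2}{(k+2)(k+3)},\qquad\alpha_k^2\le2\lambda_{k+1},\qquad\gamma_{k+1}=\mu+\lambda_{k+1}(\gamma_0-\mu).$$

**Corollary 1.** *If $\mu=0$, $\alpha_k=\frac2{k+3}$, $L_k=(k+3)^{3/2}+L$ and $\gamma_0=4L+4(N+3)^{3/2}$, then*

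$$\mathbb E\phi(x_{N+1})-\phi(x^*)\le R_{N+1}\le\frac{2(\phi(x_0)-\phi(x^*))+4L\|x_0-x^*\|^2}{(N+2)(N+3)}+\frac{8\|x_0-x^*\|^2+\sigma^2}{\sqrt{N+2}}.$$

*Proof.* For $k\le N$ we have $2L_k\alpha_k^2\le4L_k\lambda_{k+1}\le\gamma_0\lambda_{k+1}=\gamma_{k+1}$, so the parameters are admissible. In (13), use $b_i\le\sigma^2\sqrt{N+2}/4$ for $i\le N$, and $\sqrt{N+3}\le2\sqrt{N+2}$. □

Under strong convexity the rate improves from $O(1/\sqrt N)$ to $O(1/N)$.

**Corollary 2.** *If $\mu>0$, $\alpha_k=\frac2{k+3}$, $L_k=\frac{\mu(k+3)^2}{8}+L$ and $\gamma_0=4L+\mu$, then*

$$\mathbb E\phi(x_{N+1})-\phi(x^*)\le R_{N+1}\le\frac{2(\phi(x_0)-\phi(x^*))+5L\|x_0-x^*\|^2}{(N+2)(N+3)}+\frac{4\sigma^2}{\mu(N+2)}.$$

*Proof.* Here $2L_k\alpha_k^2=\mu+2L\alpha_k^2\le\mu+4L\lambda_{k+1}=\gamma_{k+1}$. In (13), use $b_i\le2\sigma^2/\mu$ and $\gamma_0\le5L$. □

## 4 Convergence of the variance of the error

The variance bound in [12, Theorem 2] assumes that all $x_k$ and $v_k$ stay within a fixed distance of $x^*$, in order to control $d_k$. Proposition 1 controls $d_k$ without this assumption. The idea of bounding the noise term by the quantity being estimated is known from the high-probability analyses of Harvey et al. [6] and Liu et al. [13].

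**Theorem 2.** *Suppose $\mathbf X$ is closed, $h$ is lower semicontinuous, and $\mathbb E\|G(x,\xi)-\nabla f(x)\|^4\le\sigma^4$ for all $x$. Then the variance of the error of Algorithm 1 satisfies*

$$\mathbb V\big(\phi(x_k)-\phi(x^*)\big)\le25R_k^2.$$

*Proof.* Subproblem (6) is now solvable for every vector $G_k$, so we may apply Proposition 1 with the error $-(L_k-L)d_k$. The left side of (8) is nonnegative, and hence

$$\frac{L_k-L}{2}\|d_k\|^2\le(1-\alpha_k)P_k. \tag{15}$$

This inequality does not involve $G_k$.

Return to the actual error $\Delta_k$ and put

$$S_k=\frac{P_k}{\lambda_k},\qquad Y_k=\frac{\langle\Delta_k,d_k\rangle}{\lambda_{k+1}},\qquad Z_k=\frac{\|\Delta_k\|^2}{2(L_k-L)\lambda_{k+1}}.$$

Then $0\le S_{k+1}\le S_k+Y_k+Z_k$ by (14), and $Y_k^2\le4S_kZ_k$ by (15) and the Cauchy–Schwarz inequality. Since $\mathbb E_kY_k=0$, $\mathbb E_kZ_k\le b_k$ and $\mathbb E_kZ_k^2\le b_k^2$,

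$$\mathbb E_kS_{k+1}^2\le S_k^2+2S_kb_k+2\mathbb E_kY_k^2+2\mathbb E_kZ_k^2\le S_k^2+10S_kb_k+2b_k^2\le(S_k+5b_k)^2.$$

Minkowski's inequality and induction give $(\mathbb ES_k^2)^{1/2}\le P_0+5\sum_{i<k}b_i\le5R_k/\lambda_k$. As $0\le\phi(x_k)-\phi(x^*)\le\lambda_kS_k$, the claim follows. □

The variance is therefore $O(1/N)$ in the setting of Corollary 1 and $O(1/N^2)$ in that of Corollary 2. The bounds in [12, Corollaries 3 and 4] are $O(1/N)$ in both cases.

## 5 Conclusions

The main theorem on Algorithm SSG follows from one comparison in the proximal subproblem and two uses of the convexity of the squared distance. The same lines cover $\mu=0$ and $\mu>0$, every admissible parameter choice, and arbitrary gradient errors. Probability enters only through (11). The argument also shows that the factor two in the original step size condition can be dropped, and that the variance can be bounded without assuming bounded iterates.

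## A Appendix

### A.1 Proof of Lemma 1

*Proof.* The function $M_k$ is a convex function plus $\frac{L_k}{2}\|\cdot-y_k\|^2$, so it is $L_k$-strongly convex. For $t\in(0,1)$ the point $(1-t)x_{k+1}+tz$ lies in $\mathbf X$, and therefore

$$M_k(x_{k+1})\le M_k\big((1-t)x_{k+1}+tz\big)\le(1-t)M_k(x_{k+1})+tM_k(z)-\frac{L_k}{2}t(1-t)\|z-x_{k+1}\|^2.$$

Subtract $(1-t)M_k(x_{k+1})$, divide by $t$, and let $t\to0$. □
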